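\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Spectral Edge of Random Regular Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how a lower bound on the girth moves the extreme eigenvalues of a random regular graph. Fix $d\ge3$ and $\eps>0$, and take a uniformly random $d$-regular graph on $N$ vertices of girth at least $g$, where $3\le g\le(1-\eps)\log_{d-1}N$. With probability tending to one, the two ends of its non-trivial spectrum are displaced from $\pm2\sqrt{d-1}$ by explicit amounts of order $(d-1)^{g/2}/N$, up to a factor $1+o(1)$ and an error $O(N^{-2/3+\eps})$. Consequently, if also $g\ge(\frac23+\eps)\log_{d-1}N$, then almost all of these graphs are Ramanujan when $g$ is odd, and almost none are when $g$ is even.
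\end{abstract}

\section{Introduction}

Fix $d\ge3$ and write $q=d-1$. For a $d$-regular graph $\Gamma$ on $N$ vertices, list the eigenvalues of the adjacency matrix $A$ as
\[
d=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_N,
\]
and put $\lambda(\Gamma)=\max(\lambda_2,-\lambda_N)$. We call $\Gamma$ \emph{Ramanujan} if $\lambda(\Gamma)\le2\sqrt q$. By the Alon--Boppana bound \cite{Alo86,Nil91}, no infinite family satisfies this inequality with a smaller constant.

Friedman \cite{Fri08} proved Alon's conjecture that a uniformly random $d$-regular graph has $\lambda(\Gamma)\le2\sqrt q+o(1)$ asymptotically almost surely (a.a.s.). Other proofs appear in \cite{Bor20,CGTH24}, and Friedman and Puder \cite{FP20} reach $2\sqrt q+2/\sqrt q$ by combining word measures with non-backtracking walks. Huang and Yau \cite{HY24} made the error polynomially small. Huang, McKenzie and Yau \cite{HMY24} then reduced it to $N^{-2/3+o(1)}$ and proved that the fluctuations are Tracy--Widom. In particular, about $69\%$ of all $d$-regular graphs are Ramanujan, so in this model the error term cannot be removed.

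Much less is known about typical graphs without short cycles. In every degree there are graphs of girth $(1-\eps)\log_qN$ \cite{ES63}, and a random greedy process produces them \cite{LS21}. McKay, Wormald and Wysocka \cite{MWW04} counted the graphs of girth at least $c\log_qN$ for $c<1/2$. Their proportion is only $\exp(-N^{c+o(1)})$, so the theorems above say nothing about them directly. Paredes \cite{Par20} removed short cycles from a random graph to obtain girth $c\log_qN$, for $c<1/4$, together with $\lambda(\Gamma)\le2\sqrt q+\eps$.

We locate both ends of the spectrum in the uniform model with a girth constraint, almost up to the Erd\H{o}s--Sachs bound. Throughout, $dN$ is even.

\begin{thm}\label{thm:main}
Fix $d\ge3$ and $\eps>0$, and let $3\le g\le(1-\eps)\log_qN$. Let $\Gamma$ be uniform among the simple $d$-regular graphs on $N$ labelled vertices of girth at least $g$, and put
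\[
\kappa=\frac{(d-2)^2}{d}\cdot\frac{q^{(g-1)/2}}{N}.
\]
Then a.a.s.
\begin{align*}
\lambda_2&=2\sqrt q-(1+o(1))\frac{\kappa}{\sqrt q-1}+O(N^{-2/3+\eps}),\\
-\lambda_N&=2\sqrt q+(-1)^g(1+o(1))\frac{\kappa}{\sqrt q+1}+O(N^{-2/3+\eps}).
\end{align*}
If $g\ge\frac13\log_qN$, the failure probability is $O(N^{-B})$ for every fixed $B$.
\end{thm}

The case $g=3$ is the estimate of \cite{HMY24}. Once $g$ passes $\frac23\log_qN$, the new term exceeds the error and decides the Ramanujan property.

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{thm:main}, let $(\frac23+\eps)\log_qN\le g\le(1-\eps)\log_qN$. If $g$ is odd, then a.a.s.
\[
\lambda(\Gamma)=2\sqrt q-(1+o(1))\frac{\kappa}{\sqrt q+1}<2\sqrt{d-1}.
\]
If $g$ is even, then a.a.s. $\lambda_2<2\sqrt{d-1}<-\lambda_N$, and $\Gamma$ is not Ramanujan.
\end{cor}

Ramanujan graphs have been obtained by algebraic constructions \cite{LPS88,Mar88}, by interlacing families in the bipartite setting \cite{MSS15}, and recently by a deterministic algorithm in every degree \cite{Ope26}. The point of Corollary \ref{cor:main} is that a girth constraint alone makes the property typical.

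The non-backtracking matrix $B_\Gamma$ suggests why parity matters. We have $\operatorname{tr}B_\Gamma^\ell=0$ for $0<\ell<g$, so the non-trivial eigenvalues of $B_\Gamma$ must cancel the trivial term $q^\ell$. Writing $\lambda_i=2\sqrt q\cos\theta_i$, this says that $\sum_{i\ge2}2\cos(\ell\theta_i)$ falls short of its usual value by about $q^{\ell/2}$. The largest deficit is at $\ell=g-1$, and it pushes eigenvalues out of the region where $\cos((g-1)\theta)>0$. This region always contains $\theta=0$, and it contains $\theta=\pi$ exactly when $g$ is odd. This heuristic plays no part in the proof.

Our general strategy is that of \cite{BHY19,HY24,HMY24}: compare the resolvent with that of the tree, use switchings to derive a self-consistent equation, and estimate its high moments. We work at real points outside the spectrum, where the resolvent is positive definite. The displacement of the edge comes from the switchings that the girth constraint forces us to discard, and the main task is to evaluate their contribution. For $g\ge\frac13\log_qN$ we use no earlier result on the spectrum of random graphs. For smaller $g$ the displacement is negligible, and we rely on \cite{HY24,HMY24} through a coupling.

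Section \ref{sec:switch} collects the facts we need about switchings. Section \ref{sec:res} compares the resolvent with that of the tree, and Section \ref{sec:effect} describes how it reacts to a switching. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Section \ref{sec:ends} indicates what remains open.

\section{Switchings and short cycles}\label{sec:switch}

Let $\G$ be the set of graphs in Theorem \ref{thm:main}, and let $\Gamma\in\G$ be uniform. We assume that $N$ is large and that
\[
\rho=q^g/N\le N^{-\alpha}
\]
for a fixed $\alpha>0$. A ball of radius $g$ has $O(\rho N)$ vertices. Constants $c,C>0$ may depend on all fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-B})$ for every $B$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\eps>0$ we have $|X|\le N^\eps Y$ w.o.p. Such bounds are uniform in their parameters, so polynomially many of them hold simultaneously.

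To \emph{switch} two oriented edges $h=(x,z)$ and $\tilde h=(\tilde x,\tilde z)$ is to replace them by $(x,\tilde z)$ and $(\tilde x,z)$. In a simple graph of girth less than $g$, switching an edge of a shortest cycle with an edge at distance at least $g$ destroys that cycle and creates only longer ones. Hence $\G\ne\emptyset$.

In $\Gamma\in\G$, call $(h,\tilde h)$ \emph{far} if the two edges are at distance at least $g-1$. Equivalently, once both edges are deleted, their four endpoints are at mutual distance at least $g-1$. Switching a far pair therefore gives a far pair in a graph $\Gamma'\in\G$. This defines an involution $\iota$ on far triples $(\Gamma,h,\tilde h)$. A prime marks a quantity evaluated in $\Gamma'$, and $\av{\cdot}$ is the average over all $(dN)^2$ pairs $(h,\tilde h)$ of a fixed $\Gamma$. A function $X$ of triples is \emph{antisymmetric} if it vanishes off the far triples and $X\circ\iota=-X$.

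The first lemma is a form of the exchangeable pair method of Stein and Chatterjee \cite{Cha07}.

\begin{lem}\label{lem:stein}
Let $V:\G\to[-N^3,N^3]$ and $b\ge1/N$. Suppose that for every $B$ there is an antisymmetric $X$ such that, with probability $1-O(N^{-B})$, the inequality $|V|>b$ implies
\[
\av{|X|}\le1,\qquad V\av X\ge N^{-4},\qquad \av{|X|\,|V'-V|}\le V\av X/\log N .
\]
Then $V\prec b$.
\end{lem}

\begin{proof}
Replacing $X$ by $X1_{|X|\le N^3}$ preserves the hypotheses. For even $p$, applying $\iota$ twice gives
\[
\E\left[V^{p-1}\av X\right]=\tfrac12\E\av{(V^{p-1}-V'^{\,p-1})X}\le p\,\E\left[V^{p-2}\av{|X|\,|V'-V|}\right].
\]
So $R=V^{p-2}(V\av X-p\av{|X|\,|V'-V|})$ has $\E R\le0$. We always have $|R|\le3pN^6V^{p-2}$. On the event in the hypothesis, $|V|>b$ implies $R\ge\frac12N^{-4}V^{p-2}$. Therefore
\[
\Pr(|V|>N^\eps b)\le O(N^{-B})+6pN^{10}\,\frac{b^{p-2}+O(N^{3p-B})}{(N^\eps b)^{p-2}}.
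\]
Take $p$ large, and then $B$ large.
\end{proof}

A subgraph $F\subseteq\Gamma$ is \emph{closed} if it contains every path of $\Gamma$ of length less than $g$ whose endpoints lie in $F$. Every subgraph has a smallest closed supergraph, its \emph{closure}. The closure is obtained by repeatedly adding \emph{ears}: paths of length less than $g$ which share their two endpoints, and nothing else, with the current subgraph. We say that $F$ has \emph{complexity} at most $k$ if it is a union of $k$ paths of length less than $g$. The next lemma uses switching counts in the manner of \cite{MWW04}.

\begin{lem}\label{lem:cycles}
(a) For $t=O(\log N)$, the number of $t$-cycles in $\Gamma$ is $O_\prec(q^t)$.

(b) For all $k,B$ there is $k_1$ such that, with probability $1-O(N^{-B})$, the closure of every subgraph of complexity at most $k$ has complexity at most $k_1$.
\end{lem}

\begin{proof}
(a) Let $Y$ count the $t$-cycles with a marked oriented edge. Switch the marked edge with one of the at least $dN/2$ oriented edges at distance at least $g$ from the cycle. The cycle becomes a path of length $t+1$ in $\Gamma'$, and this path determines the switching. There are at most $dNq^t$ such paths, and $|Y'-Y|\le4tq^t$. Thus $\E Y^p\le2q^t\,\E(Y+4tq^t)^{p-1}$, which gives $(\E Y^p)^{1/p}=O(tq^t)$ for every fixed $p$.

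(b) Fix a labelled graph $F$ with $O(g)$ vertices. Given $\Gamma\supseteq F$ and an ear $v_0\dots v_\ell$, switch $(v_{\ell-1},v_\ell)$ with one of the at least $dN/2$ edges $(\tilde x,\tilde z)$ at distance at least $g$ from $F$ and the ear. The new graph contains $F$. In it, the switching is determined by the path $v_0\dots v_{\ell-1}\tilde z$ and the edge $(\tilde x,v_\ell)$, for which there are $O(g^2q^g)$ choices. So, conditionally on $F\subseteq\Gamma$, the expected number of ears is $O(g^2\rho)$. The expected number of sequences of $k$ paths followed by $j$ successive ears is then $O(N^{2k}(g^2\rho)^j)$. Take $j$ large.
\end{proof}

\section{The resolvent outside the spectrum}\label{sec:res}

From here through Theorem \ref{thm:edge} we assume $N^\alpha\le q^g\le N^{1-\alpha}$, and we put
\[
\psi=\max\left(N^{-1/3},\,q^{-g},\,q^{3g/4}/N\right),\qquad\beta=\max(\psi,q^{-g/2}).
\]
Then $\beta^2\le\psi\le\beta\le N^{-c}$ and $\rho^2q^{-g/2}\le\psi^2$. If $q^g\ge N^{2/3}$, then $\beta=\psi$.

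Fix a sign $\sigma$ and let $\bar A=A-\frac dN\one\one^\top$. The largest eigenvalue of $\sigma\bar A$ is $\lambda_\sigma\in[1,d]$, where $\lambda_+=\lambda_2$ and $\lambda_-=-\lambda_N$. For $\lambda_\sigma<E\le d^2$ define
\[
H=E-\sigma\bar A,\qquad G=H^{-1},\qquad m=\tfrac1N\operatorname{tr}G,\qquad\Psi=\tfrac1N(\operatorname{tr}G^2)^{1/2}.
\]
For $E\le\lambda_\sigma$ put $\Psi=\infty$. Both $m$ and $\Psi$ decrease with $E$. Also $G\ge cI$ and $G\one=\one/E$. Define $u\in(c,1)$, $w$, $f$ and $\Delta$ by
\[
m=\frac u{1-u^2},\qquad w=\sigma u,\qquad f(u)=qu+\frac1u,\qquad\Delta=E-f(u).
\]
On the $d$-regular tree, for $u<q^{-1/2}$, the entries of $(f(u)-\sigma A)^{-1}$ are $mw^{\dist(x,y)}$. We measure the deviation from this, on vertices and edges, by
\[
\delta_x=G_{xx}-m,\qquad\delta_{xz}=\sigma G_{xz}-mu,\qquad
\Lambda_p=\|(\delta_x)\|_p+\|(\delta_{xz})\|_p+|\Delta|.
\]
Here $p\in\{2,\infty\}$, and the norms refer to the uniform probability measures.

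For a vertex set $T$, let $G^{(T)}$ be the inverse of $H$ with the rows and columns of $T$ removed, padded with zeros. Schur's formula gives
\[
G^{(T)}=G-G_{\cdot T}G_{TT}^{-1}G_{T\cdot},\qquad0\le G^{(T)}\le G.
\]
If the entries of $G$ are bounded, it follows that the row sums of $G^{(T)}$ are $O(|T|+1)$. In that case, for distinct $x,y\notin T$,
\begin{equation}\label{eq:step}
G^{(T)}_{xy}=\sigma G^{(T)}_{xx}\Big(\sum_{z\sim x}G^{(T\cup\{x\})}_{zy}+O\big((|T|+1)/N\big)\Big).
\end{equation}

Call $\Gamma$ \emph{$\theta$-tame} at $E$ if $E>\lambda_\sigma$ and, for all adjacent $x,z$,
\[
G_{xx}\le2,\qquad(G^2)_{xx}\le N\theta^2,\qquad G^{(x)}_{zz}\le q^{-1/2}(1+1/g).
\]

\begin{lem}\label{lem:decay}
Let $E\le d^2$ and $\theta\ge1/N$ be deterministic. On the event that $\Gamma$ is $\theta$-tame at $E$, for all $z\sim x$ and $y\ne x$,
\[
G^{(x)}_{zy}\prec\theta+q^{-\ell/2},\qquad\text{where }\ell=\min\big(g,\dist_{\Gamma-x}(z,y)\big).
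\]
\end{lem}

\begin{proof}
Fix $0<\eps<\alpha/3$, and put $n=\lceil N^\eps\rceil$ and $\tau=n^6\theta$. Let $T$ be a path with at most $g-3$ vertices, let $\partial T$ be its set of outside neighbours, and let $y\notin T$. By the girth condition, $T$ is induced and each vertex of $\partial T$ has one neighbour in $T$. Call $v\in\partial T$ \emph{exceptional} if $|G^{(T)}_{vv_1}|>2\tau$ for some $v_1\ne v$ in $\partial T\cup\{y\}$. We first show that, for fixed labelled $T,y$ and fixed $k$,
\begin{equation}\label{eq:exc}
\Pr\big(\Gamma\text{ is tame and has at least }2k\text{ exceptional vertices}\mid T\subseteq\Gamma\big)=O\big((g^2/n)^k\big).
\end{equation}

\emph{Deleting random vertices.} Choose a uniform set $U$ of $n$ vertices outside $T\cup\{y\}$. The \emph{blocks} are $S_0=T\cup\partial T\cup\{y\}$ and the $n$ closed neighbourhoods of the vertices of $U$. Call $U$ \emph{generic} if vertices $v,v_1$ from different blocks always satisfy $\dist(v,v_1)\ge g$ and $|G_{vv_1}|\le n^2\theta$. For tame $\Gamma$, Markov's inequality shows that this fails with probability $O(n^2\rho+n^{-2})=o(1)$.

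Suppose that $\Gamma$ is tame and $U$ is generic. The restriction of $G$ to the union of the blocks is within $O(n^3\theta)$, in operator norm, of its block diagonal part. Both matrices have spectrum in $[c,Cn]$, so their Schur complements with respect to $T\cup U$ differ by $O(n^5\theta)<\tau$. Hence the entries of $G^{(T\cup U)}$ between different blocks have modulus less than $\tau$, and its entries on $S_0$ are within $\tau$ of those of $G^{(T)}$.

\emph{Reattaching them.} Call $(\Gamma,U)$ \emph{bad} if $\Gamma$ is tame, $U$ is generic, and there are at least $2k$ exceptional vertices. Sort all pairs $(\Gamma,U)$ with $T\subseteq\Gamma$ into classes, according to $U$ and the labelled graph $\Gamma-(T\cup U)$. The matrix $G^{(T\cup U)}$ depends only on the class. To prove \eqref{eq:exc}, it suffices to bound the proportion of bad pairs in each class.

Fix a class that contains a bad pair, and use the blocks of this pair for reference. Let $R$ be the set of vertices of degree $d-1$ in $\Gamma-(T\cup U)$. Every member of the class arises by attaching each vertex of $R$ to one vertex of $T\cup U$ so that all degrees become $d$. Choose such an attachment uniformly at random.

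With probability $1-O(g^2/n)$, the vertices of $R\cap S_0$ are attached to distinct vertices of $U$. The resulting graph then has girth at least $g$. Indeed, a cycle that meets $T\cup U$ enters or leaves it through some $v\in R\setminus S_0$, and in $\Gamma-(T\cup U)$ the distance from $v$ to any other vertex of $R$ is at least $g-2$. So at least half of the attachments belong to the class.

If an attachment gives a bad pair, each exceptional $v$ and its witness $v_1$ satisfy $|G^{(T\cup U)}_{vv_1}|>\tau$, so they lie in the same reference block. Expose the at most $dg$ new neighbours of $T$ one at a time. At least $k$ of them must fall in $S_0$ or in the block of an earlier one. At each step this has conditional probability $O(g/n)$, and \eqref{eq:exc} follows.

A graph has at most $N^3$ pairs $(T,y)$. Taking $k$ large, we may therefore assume that every pair has fewer than $2k$ exceptional vertices.

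\emph{Following the largest term.} We may assume that $L=\ell-4\ge2$. Put $x_0=x$, $x_1=z$, $T_j=\{x_0,\dots,x_j\}$ and $a_j=|G^{(T_{j-1})}_{x_jy}|$. For $1\le j<L$, let $x_{j+1}$ be a neighbour $v\ne x_{j-1}$ of $x_j$ that maximizes $|G^{(T_j)}_{vy}|$. Then $T=T_L$ is a path avoiding $y$, and the other $q-1$ candidates $v$ at step $j$ lie in $\partial T\setminus\{y\}$. If such a $v$ is not exceptional, then
\[
G^{(T_j)}_{vy}=G^{(T)}_{vy}+\sigma\sum_{t\in T\setminus T_j}(G^{(T)}\bar A)_{vt}\,G^{(T_j)}_{ty}=O(g\tau),
\]
because no such $t$ is adjacent to $v$. By \eqref{eq:step},
\[
a_j\le q^{-1/2}(1+1/g)(a_{j+1}+Cg\tau)
\]
for all but at most $2k$ indices $j$. For the remaining indices the same holds with $qa_{j+1}$ in place of $a_{j+1}$. Since $a_L\le2$, we get $a_1=O(q^{-L/2}+g\tau)$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

For an edge $xz$ put $\eta_{xz}=G_{xx}G_{zz}-G_{xz}^2-\sigma G_{xz}$. When $G$ has bounded entries, \eqref{eq:step} gives
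\begin{equation}\label{eq:eta}
\eta_{xz}=G_{xx}G^{(x)}_{zz}-\sigma G_{xz}=-G_{xx}\sum_{y\sim x,\ y\ne z}G^{(x)}_{zy}+O(1/N).
\end{equation}
The next lemma is deterministic.

\begin{lem}\label{lem:stab}
If each of $\Lambda_\infty$, $u-q^{-1/2}$ and $\lambda_2-f(u)$ is at most $(\log N)^{-2}$, then
\[
\Lambda_p\le C\log N\,(\|\eta\|_p+1/N)\qquad(p=2,\infty).
\]
\end{lem}

\begin{proof}
Let $R=\|\eta\|_p+\Lambda_\infty\Lambda_p+1/N$. Since $m^2=m^2u^2+mu$,
\[
\eta_{xz}=m(\delta_x+\delta_z)-(1+2mu)\delta_{xz}+\delta_x\delta_z-\delta_{xz}^2 .
\]
So $\delta_{xz}=\frac u{1+u^2}(\delta_x+\delta_z)$, up to an error of norm $O(R)$. The identity $(HG)_{xx}=1$ reads
\begin{equation}\label{eq:row}
m\Delta+E\delta_x-\sum_{z\sim x}\delta_{xz}=O(1/N).
\end{equation}
The vector $\delta=(\delta_x)$ has mean zero, so averaging gives $\Delta=O(R)$. As $f(u)(u+1/u)-d=f(u^2)$, we then get $\|(f(u^2)-A)\delta\|_p=O(R)$.

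Let $\mu=\max(f(u^2),d)$. Since $f(u^2)\ge d$ for $u\le q^{-1/2}$, we have $\mu-f(u^2)=O((\log N)^{-2})$. Since $f(u^2)-f(u)=(1-u)(u^{-2}-qu)\ge c$, we also have $\mu-\lambda_2\ge c/2$. On vectors of mean zero,
\[
(\mu-A)^{-1}=\sum_{j\ge0}\frac{(A+d)^j}{(\mu+d)^{j+1}},
\]
and the $j$-th term has $\ell^p$ operator norm at most $\min(1,\sqrt Ne^{-cj})$. Thus $\|\delta\|_p=O(R\log N)$, and so $\Lambda_p=O(R\log N)$. The term $\Lambda_\infty\Lambda_p$ is absorbed into the left side.
\end{proof}

For $\sigma=1$, the hypothesis on $\lambda_2$ follows from the one on $\Lambda_\infty$, because $\lambda_2<E$. We run the whole argument, through Theorem \ref{thm:edge}, first for $\sigma=1$. It yields $\lambda_2\le2\sqrt q+N^{-c}\le f(u)+N^{-c}$ w.o.p., which supplies this hypothesis for $\sigma=-1$.

For $0<t\le E-\lambda_\sigma=\|G\|^{-1}$, the spectral theorem gives
\begin{equation}\label{eq:mono}
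\tfrac t2G(E)^2\le G(E)-G(E+t)\le tG(E)^2 .
\end{equation}
If $\Psi\le3\psi$, we may take $t=1/(3N\psi)$, and we obtain
\begin{equation}\label{eq:col}
(G^2)_{xx}\le CN\psi\big(\psi+|\delta_x(E)|+|\delta_x(E+t)|\big).
\end{equation}
We need \eqref{eq:col} only for $E\le d+1$, since otherwise $(G^2)_{xx}\le1\le N\psi^2$.

\begin{prop}\label{prop:local}
Simultaneously for all $E\le d^2$ with $\Psi\le3\psi$, the hypotheses of Lemma \ref{lem:stab} hold w.o.p., and
\[
\Lambda_\infty\prec\beta,\qquad(G^2)_{xx}\prec N\psi\beta,\qquad G_{xy}\prec\beta+q^{-\dist(x,y)/2}.
\]
Moreover, $G^{(x)}_{zy}\prec\beta+q^{-\dist_{\Gamma-x}(z,y)/2}$ for $z\sim x$ and $y\ne x$.
\end{prop}

\begin{proof}
Let $K=N^\eps$, with $\eps$ so small that $K^3\beta\le N^{-c}$. We prove $\Lambda_\infty\le K^3\beta$ by downward induction over the points $E\in N^{-3}\mathbb Z$ with $\Psi\le3\psi$. In this range, changing $E$ by at most $N^{-3}$ changes $G$ by at most $1/N$ in norm, so the grid suffices. At $E=d^2$, the Neumann series and comparison with the tree give $\Lambda_\infty=O(d^{-g}+1/N)$ and $u<q^{-1/2}$.

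In the inductive step we know that $\Lambda_\infty\le2K^3\beta$ throughout $[E,d^2]$. If $u(E)>q^{-1/2}$, then $u(E_1)=q^{-1/2}$ for some $E_1>E$, and so
\[
f(u(E))\le E_1+2K^3\beta\le2\sqrt q+4K^3\beta .
\]
Hence $u\le q^{-1/2}+N^{-c}$ in any case, and Lemma \ref{lem:stab} applies. We have $G_{xx}\le\sqrt2+o(1)$ and $G^{(x)}_{zz}=u+O(\Lambda_\infty)$. Together with \eqref{eq:col}, this makes $\Gamma$ tame with $\theta=CK^{3/2}\beta$.

Distinct neighbours of $x$ are at distance at least $g-2$ in $\Gamma-x$. So Lemma \ref{lem:decay}, used at all grid points at once, and \eqref{eq:eta} give $\|\eta\|_\infty\le CK^{5/2}\beta$. Lemma \ref{lem:stab} completes the induction. The other bounds follow from \eqref{eq:col}, Lemma \ref{lem:decay} and \eqref{eq:step}.
\end{proof}

\section{The effect of a switching on the resolvent}\label{sec:effect}

Fix a deterministic $E$. For an oriented edge $h=(x,z)$, put $\bar h=(z,x)$ and $\phi_h=e_z-we_x$, where the $e_x$ are the coordinate vectors.

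Suppose that $\Psi\le3\psi$, and let $h=(x,z)$, $\tilde h=(\tilde x,\tilde z)$ be a far pair. Let $T$ be the set of the four endpoints, and let $M,M'$ be the adjacency matrices of the old and new matchings on $T$. Define
\[
P=(u^{-1}-\sigma M)^{-1}=m(I+wM),\qquad Z=G_{TT}-P,\qquad Q=G_{TT}^{-1}+\sigma M .
\]
The columns of $uP^{-1}$ at $z$, $x$ and $\tilde z$ are $\phi_h$, $\phi_{\bar h}$ and $\phi_{\tilde h}$. Proposition \ref{prop:local} gives $\|Z\|\prec\beta$, so
\begin{equation}\label{eq:Q}
Q=u^{-1}-P^{-1}ZP^{-1}+O(\|Z\|^2).
\end{equation}
The Schur complement of $H$ on $T$ is $Q-\sigma M$, and $H'=H+\sigma(M-M')$. So the Schur complement of $H'$ is $Q-\sigma M'$, which is at least $cI$ because $u^{-1}\ge\sqrt2-o(1)$. Hence $H'$ is positive definite and
\begin{equation}\label{eq:inv}
Q'=Q,\qquad G'_{TT}=(Q-\sigma M')^{-1},\qquad G'_{T\cdot}=G'_{TT}G_{TT}^{-1}G_{T\cdot}.
\end{equation}
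As $G^{(T)}$ is unchanged, $G'-G=G_{\cdot T}\,O(1)\,G_{T\cdot}$. In particular,
\begin{equation}\label{eq:Theta}
|u'-u|+|\Psi'-\Psi|\le C\Theta,\qquad\text{where }\Theta=\tfrac1N\max_{t\in T}(G^2)_{tt}\prec\psi\beta .
\end{equation}
Functions of $Q$ are understood to vanish unless the pair is far and $E>\lambda_\sigma$ in both graphs.

On average, $\beta$ can be improved to $\psi$. A bound of the same kind, proved by local resampling, is used in \cite{HMY24}.

\begin{lem}\label{lem:L2}
If $\Psi\le2\psi$, then $\Lambda_2\prec\psi$, $\av{1_{\rm far}\|Z\|^2}\prec\psi^2$ and $\av{\Theta^2}\prec\psi^4$.
\end{lem}

\begin{proof}
Let $V=\chi\|\eta\|_2$, where $\chi$ equals $1$ for $\Psi\le2\psi$, equals $0$ for $\Psi\ge3\psi$, and is linear in $\Psi$ in between. The function $X=Q_{xz}^2-Q_{x\tilde z}^2$ is antisymmetric. Assume $V\neq0$, and let $\zeta$ be the largest modulus of an entry of $G$ between $h$ and $\tilde h$. Then $\av{\zeta^2}\le4\Psi^2$, and on far pairs
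\[
Q_{xz}=\frac{\sigma\eta_{xz}}{G_{xx}G_{zz}-G_{xz}^2}+O(\zeta),\qquad Q_{x\tilde z}=O(\zeta).
\]
The denominator is of order one, and every edge is far from at least half of the edges. So
\[
\av X\ge c\|\eta\|_2^2-C\psi^2,\qquad\av{|X|}\le C(\|\eta\|_2^2+\psi^2).
\]
Put $a_v=\max_{t\in T}|G_{vt}|$. On an edge $vv_1$ common to both graphs, $\eta$ changes by $O(a_v^2+a_{v_1}^2)$. Proposition \ref{prop:local} gives $\frac1N\sum_va_v^4\prec\beta^4+1/N$, so $\|\eta\|_2$ changes by $O_\prec(\beta^2+N^{-1/2})$. Also $\|\eta\|_2\prec\beta$, and $\chi'-\chi\prec\beta$ by \eqref{eq:Theta}. Thus $V'-V\prec\psi$.

Lemma \ref{lem:stein} now applies with $b=N^\eps\psi$, for every $\eps>0$. So $V\prec\psi$, and Lemma \ref{lem:stab} bounds $\Lambda_2$. The other two bounds follow from $\av{1_{\rm far}\|Z\|^2}\le C(\Lambda_2^2+\Psi^2)$ and from \eqref{eq:col}.
\end{proof}

When $g$ is close to $\log_qN$, pairs of edges joined by several short paths are too numerous to be estimated one by one. The rest of this section provides the cancellation needed for them.

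Let $F$ be a graph of bounded complexity, of girth at least $g$ and with degrees at most $d$. Write $A_F,D_F$ for its adjacency and degree matrices, and set
\[
L_F=u^{-1}\big(I-wA_F+w^2(D_F-I)\big),\qquad P^F_{xy}=m\sum_{\gamma:x\to y}w^{|\gamma|},
\]
where $\gamma$ runs over the non-backtracking walks in $F$. Up to the factor $u^{-1}$, $L_F$ is the matrix of the Ihara--Bass formula, and the usual recursion for non-backtracking walks gives $P^F=L_F^{-1}$.

A non-backtracking walk shorter than $g/2$ is determined by its endpoints. So at most $(Cg)^{1+3\ell/g}$ such walks of length $\ell$ start at a given vertex of $F$. Consequently, for $u\le3/4$, the series converges, and $P^F_{xy}$ and its $u$-derivative are $O(g)$. For $u\le q^{-1/2}+(\log N)^{-2}$ and $\ell\le g$, the walks of length at least $\ell$ contribute $O_\prec(q^{-\ell/2})$.

A \emph{weight} $\omega$ assigns a Lipschitz function $\omega_{F,x,y}$ on $[c,3/4]$ to each such labelled $F$ and each $x,y\in F$. It does not depend on $\Gamma$, and it vanishes when the complexity of $F$ exceeds some constant. Put
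\[
S_\omega(\Gamma)=\sum_{F\text{ closed in }\Gamma}\ \sum_{x,y\in F}\omega_{F,x,y}(u)\,(G_{xy}-P^F_{xy}).
\]
Let $\|\omega\|$ be the maximum over $\Gamma\in\G$ of the same sum, with each summand replaced by the supremum norm plus the Lipschitz constant of $\omega_{F,x,y}$.

\begin{lem}\label{lem:cluster}
Assume that $q^g\ge N^{2/3}$ and $\|\omega\|\le\rho(\log N)^{O(1)}$. For every $B$ there is an antisymmetric $X$ such that, outside an event of probability $O(N^{-B})$, if $\Psi\le2\psi$ then
\[
\av{|X|}\prec\psi,\qquad S_\omega-\av X\prec\psi^2+\rho|\Delta| .
\]
\end{lem}

\begin{proof}
Here $\beta=\psi$. It suffices to prove the claim for $S_\omega-S_{\omega^+}$, where $\omega^+$ is a weight with $\|\omega^+\|\le\rho(\log N)^{O(1)}\|\omega\|$. Indeed, after $\lceil1/\alpha\rceil$ repetitions the remaining sum is $O_\prec(1/N)$.

\emph{Moving to the boundary.} Let $F$ be closed. An edge $h=(x,z)$ \emph{leaves} $F$ if $x\in F$ and $h$ is not an edge of $F$. In that case $z\notin F$. For $x\in F$,
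\[
L_Fe_x=(f(u)-\sigma A)e_x+\sigma\sum_{h\text{ leaving }F\text{ at }x}\phi_h .
\]
Entrywise, $G(f(u)-\sigma A)=I+O(|\Delta|+1/N)$. Put $W_{hh_1}=\phi_h^\top G\phi_{h_1}-u1_{h=h_1}$. Multiplying out gives
\[
\big(L_F(G_{FF}-P^F)L_F\big)_{xx_1}=\sum_{h,h_1}W_{hh_1}+O(|\Delta|+1/N),
\]
where $h$ and $h_1$ leave $F$ at $x$ and $x_1$. Multiplying by $P^F$ on both sides, we obtain a weight $\hat\omega$ with $\|\hat\omega\|\le(\log N)^{O(1)}\|\omega\|$ and
\begin{equation}\label{eq:bdry}
S_\omega=\sum_{F,h,h_1}\hat\omega_{F,x,x_1}(u)\,W_{hh_1}+O_\prec(\rho|\Delta|+1/N).
\end{equation}

Since $F$ is closed, a non-backtracking continuation of $h_1=(x_1,z_1)$ needs at least $g-2$ steps to reach $F$ or the head of another leaving edge. Also $\phi_{h_1}^\top Ge_y=G^{(x_1)}_{z_1y}+O(\Lambda_\infty)$. So Proposition \ref{prop:local} gives
\begin{equation}\label{eq:small}
\phi_{h_1}^\top Ge_y\prec\psi
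\end{equation}
whenever $y$ lies in $F$, is the head of another leaving edge, or is at distance at least $g-1$ from $F$. As $W_{hh}=O(\Lambda_\infty)$ for every edge $h$, all the $W_{hh_1}$ in \eqref{eq:bdry} are $O_\prec(\psi)$.

\emph{Switching a leaving edge.} Consider the condition that $F$ is closed, $h$ leaves $F$, and $\dist(\tilde h,F\cup h)\ge g-1$. It is equivalent to the following statement about the graph $\Gamma-h-\tilde h$: the subgraph $F$ is closed and contains $x$, and $F,z,\tilde x,\tilde z$ are at mutual distance at least $g-1$. The condition is therefore invariant under $\iota$. Define
\[
Y(\Gamma,h,\tilde h)=dN\sum_{F,h_1}\hat\omega_{F,x,x_1}(u)\,W_{hh_1},\qquad X=Y-Y\circ\iota,
\]
where $F$ satisfies this condition and $h_1$ leaves $F$. We set $Y=0$ if $E\le\lambda_\sigma$ or $u>3/4$.

In $Y\circ\iota$, the edge $h$ is replaced by $h^\circ=(x,\tilde z)$ and $G$ by $G'$. By \eqref{eq:Theta}, we may keep the old value of $u$ at a cost of $O_\prec(\psi^2)$. From \eqref{eq:Q} and \eqref{eq:inv},
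\[
\phi_{h^\circ}^\top G'=\big(\phi_{\tilde h}+O(\|Z\|)\big)^\top G_{T\cdot}.
\]
Thus, by \eqref{eq:small}, a term $W_{hh_1}$ with $h_1\ne h$ turns into $W^*=\phi_{\tilde h}^\top G\phi_{h_1}$, up to $O_\prec(\psi^2)$. The term $W_{hh}$ turns into $W^*=W_{\tilde h\tilde h}$ with the same error, because by \eqref{eq:Q} both $W'_{h^\circ h^\circ}$ and $W_{\tilde h\tilde h}$ equal $u-u^2Q_{\tilde z\tilde z}+O_\prec(\psi^2)$. In particular, $\av{|X|}\prec\psi$.

In both cases, the average of $W^*$ over \emph{all} $\tilde h$ is $O(|\Delta|+1/N)$, by $G\one=\one/E$ and \eqref{eq:row}. Comparing with \eqref{eq:bdry}, we find
\begin{equation}\label{eq:near}
S_\omega-\av X=\sum_{F,h,h_1}\frac{\hat\omega_{F,x,x_1}(u)}{dN}\sum_{\tilde h:\ \dist(\tilde h,F\cup h)<g-1}(W_{hh_1}-W^*)+O_\prec(\psi^2+\rho|\Delta|).
\end{equation}

\emph{The new weight.} The inner sum has $O(gq^g)$ terms. For each term let $F^+$ be the closure of $F\cup h\cup h_1\cup\tilde h$. Outside an event of probability $O(N^{-B})$, all these closures have bounded complexity, by Lemma \ref{lem:cycles}(b). In $W_{hh_1}-W^*$, write $G=P^{F^+}+(G-P^{F^+})$.

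Sorting walks by their first step gives $\phi_h^\top P^{F^+}e_y=u\sum_\gamma w^{|\gamma|}$, where $\gamma$ runs over the non-backtracking continuations of $h$ in $F^+$ that end at $y$. Hence, with $P^{F^+}$ in place of $G$,
\[
W_{hh_1}-W^*\prec q^{-g/2}+q^{-\dist(\tilde h,h_1)/2}.
\]
These terms contribute $O_\prec(\|\hat\omega\|q^{g/2}/N)=O_\prec(\psi^2)$ to \eqref{eq:near}.

What remains is linear in $G-P^{F^+}$, and we group it by $F^+$. Suppose that $F^+$ is closed in $\Gamma$. Then every path of length less than $g$ between two of its vertices lies in $F^+$. So $F^+$ alone determines whether $F\subseteq F^+$ is closed, whether $\dist(\tilde h,F\cup h)<g-1$, and whether the closure of $F\cup h\cup h_1\cup\tilde h$ is $F^+$. The coefficients therefore depend only on $F^+$ and $u$. They form a weight $\omega^+$ with $\|\omega^+\|=O(g\rho\|\hat\omega\|)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

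Define
\[
s(u)=\frac{\sigma q(1-u^2)^2}{N(1+u^2)}\sum_{\ell=0}^{g-2}(\sigma qu)^\ell,\qquad
s_*=s(q^{-1/2})=\frac{\sigma^{g-1}\kappa}{\sqrt q-\sigma}+O(1/N),
\]
and let $E_*=2\sqrt q-s_*$. Put $\xi=(1-\sqrt q\,u)/\sqrt u$, so that $f(u)=2\sqrt q+\xi^2$, and
\[
D=\Delta+s_*=E-E_*-\xi^2 .
\]
In the range of Proposition \ref{prop:local}, $\xi$ is a bounded decreasing function of $m$ whose derivative is of order one. The self-consistent equation is $D\approx0$.

\begin{prop}\label{prop:loop}
Simultaneously for all $E\le d+1/g$ with $\Psi\le\psi$,
\[
D\prec\psi^2+\psi^{3/2}|\xi|^{1/2}.
\]
\end{prop}

\begin{proof}
Fix $E$ and assume that $\Psi\le2\psi$. The function $X_0=\sigma(Q_{x\tilde z}-Q_{xz})$ is antisymmetric. For an arbitrary pair $(h,\tilde h)$ put
\[
U=y_h-\phi_{\bar h}^\top G\phi_{\tilde h},\qquad y_h=(1+u^2)(G_{xz}-mw)-w(G_{xx}+G_{zz}-2m).
\]
On far pairs, \eqref{eq:Q} gives $X_0=O(\|Z\|)$ and $u^2X_0=\sigma U+O(\|Z\|^2)$.

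Let $\nu$ count the non-backtracking walks of length between $2$ and $g$ whose first edge is $h$ and whose last edge is $\tilde h$, each in either orientation. Except for the $O(N)$ pairs in which the two underlying edges coincide,
\[
1_{\rm far}=1_{\nu=0}=1-\nu+(\nu-1)_+ .
\]
By Lemma \ref{lem:L2},
\begin{equation}\label{eq:split}
u^2\av{X_0}=\sigma\av{U(1-\nu)}+\sigma\av{U(\nu-1)_+}+O_\prec(\psi^2).
\end{equation}

\emph{The main term.} Let $r_\ell$ be the average of $G_{xy}$ over the non-backtracking walks of length $\ell$, where $x,y$ are the endpoints. Then $r_0=m$, and \eqref{eq:row} gives $r_1=mw+\sigma m\Delta/d+O(1/N)$. For $1\le\ell<g$ the endpoints are distinct, so $GH=I$ gives
\[
Er_\ell-\sigma(r_{\ell-1}+qr_{\ell+1})=O(1/N).
\]
The sequence $mw^\ell$ satisfies this recursion up to $O(|\Delta|)$. Since $E\le d+1/g$, the characteristic roots have moduli at most $q^{-1/2}$ and $1+O(1/g)$. Hence $r_\ell=mw^\ell+O(g|\Delta|+g/N)$ for $\ell\le g$.

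We have $\av{y_h}=(1+u^2)(r_1-mw)$ and $\av{\phi_{\bar h}^\top G\phi_{\tilde h}}=O(1/N)$. The average of $\nu$ over $\tilde h$ is $O(\rho)$ and does not depend on $h$. There are $dNq^{\ell+1}$ non-backtracking walks of length $\ell+2$, and summing over the four orientations of their end edges gives
\[
\av{\nu\,\phi_{\bar h}^\top G\phi_{\tilde h}}=\frac{(1-w)^2}{dN}\sum_{\ell=0}^{g-2}q^{\ell+1}(r_\ell+2r_{\ell+1}+r_{\ell+2}).
\]
Altogether,
\begin{equation}\label{eq:mainterm}
\sigma\av{U(1-\nu)}=\frac{(1+u^2)m}{d}\big(\Delta+s(u)\big)+O(g\rho|\Delta|+1/N).
\end{equation}
In our range the derivative of $s$ is $O(gq^{g/2}/N)=O(g\psi^{3/2})$. So $s(u)-s_*\prec\psi^{3/2}|\xi|$.

\emph{The remainder.} We claim that for $j\le g-2$,
\begin{equation}\label{eq:pairs}
\av{(\nu-1)_+1_{\dist(h,\tilde h)=j}}\prec q^{j+g}/N^2 .
\end{equation}
Dropping end edges where necessary turns the walks counted by $\nu$ into distinct non-backtracking walks from $x$ to $\tilde x$. One of them has length at most $j+2$. So it suffices to count pairs of distinct non-backtracking walks with common endpoints and lengths at most $j+2$ and $g$. Such a pair contains a cycle made of a segment of each walk, one of which may be empty. If the cycle has length $t$, it can be chosen in $O_\prec(q^t)$ ways, by Lemma \ref{lem:cycles}(a). The rest of the two walks can be chosen in $g^{O(1)}q^{j+g-t}$ ways. This proves \eqref{eq:pairs}.

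Suppose first that $q^g<N^{2/3}$. At distance $j$ we have $U\prec\beta+q^{-j/2}$, so \eqref{eq:pairs} gives $\av{U(\nu-1)_+}\prec\rho^2\le\psi^2$. In this case put $X_1=0$.

Suppose now that $q^g\ge N^{2/3}$, and fix $B$. The closure $F$ of $h\cup\tilde h$ determines $\nu$. Outside an event of probability $O(N^{-B})$, all these closures have bounded complexity. With $P^F$ in place of $G$, we have $U\prec q^{-j/2}$, and by \eqref{eq:pairs} this contributes $O_\prec(\rho^2q^{-g/2})$. Therefore
\[
\sigma u^{-2}\av{U(\nu-1)_+}=S_\omega+O_\prec(\psi^2)
\]
for a weight with $\|\omega\|=O(\av\nu)=O(\rho)$. Let $X_1$ be the function given by Lemma \ref{lem:cluster}.

In both cases let $X=X_0-X_1$. Note that $\rho|\Delta|\le\rho|D|+C\psi^2$. Outside an event of probability $O(N^{-B})$, \eqref{eq:split} and \eqref{eq:mainterm} give
\begin{equation}\label{eq:drift}
\av X=\frac{(1+u^2)m}{du^2}D+O_\prec\big(\psi^2+\rho|D|+\psi^{3/2}|\xi|\big).
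\end{equation}
Moreover, $\av{|X|}\prec\psi$ and $\av{|X|\Theta}\prec\psi^3$. For $X_0$ this follows from Lemma \ref{lem:L2} and Cauchy--Schwarz. For $X_1$ it follows from Lemma \ref{lem:cluster} and \eqref{eq:Theta}, since $\beta=\psi$ there.

\emph{Concentration.} Let $V=\chi D$, where now $\chi$ falls linearly from $1$ to $0$ as $\Psi$ goes from $\psi$ to $2\psi$. By \eqref{eq:Theta}, $|V'-V|\le C\Theta(|D|/\psi+|\xi|+\psi)$ on far pairs, and so
\begin{equation}\label{eq:var}
\av{|X|\,|V'-V|}\prec\psi^2|D|+\psi^3|\xi|+\psi^4 .
\end{equation}
Put $b_0=\psi^2+\psi^{3/2}|E-E_*|^{1/4}$, and suppose that $|V|>N^\eps b_0$. Since $|\xi|\le|E-E_*|^{1/2}+|D|^{1/2}$, we have $\psi^3|\xi|\le2b_0|D|$. As $\xi$ is bounded, also $\psi^{3/2}|\xi|\le CN^{-\eps/2}|D|$. So \eqref{eq:drift} gives $V\av X\ge c|V||D|$, whereas \eqref{eq:var} is $O_\prec(b_0|D|)=O_\prec(N^{-\eps}|V||D|)$.

Lemma \ref{lem:stein} applies with $b=N^\eps b_0$, for every $\eps>0$. Hence $D\prec b_0$ when $\Psi\le\psi$. A grid of mesh $N^{-3}$ makes this simultaneous in $E$. Finally, insert $|E-E_*|\le\xi^2+|D|$ and solve for $|D|$.
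\end{proof}

\begin{thm}\label{thm:edge}
If $N^\alpha\le q^g\le N^{1-\alpha}$, then $\lambda_\sigma-E_*\prec\psi^2$ for both signs $\sigma$.
\end{thm}

\begin{proof}
Let $E_0>\lambda_\sigma$ be the unique point at which $\Psi=\psi$, and let $t_0=E_0-\lambda_\sigma$. At this point $\|G\|\le N\psi\le\sqrt N\|G\|$, so $1/(N\psi)\le t_0\le N^{-1/6}$. Proposition \ref{prop:loop} therefore applies on $[E_0,E_0+t_0]$. Write $\xi_t$ for the value of $\xi$ at $E_0+t$. Taking traces in \eqref{eq:mono} gives
\begin{equation}\label{eq:incr}
c\,tN\psi^2\le\xi_t-\xi_0\le C\,tN\psi^2\qquad(0<t\le t_0).
\end{equation}

First take $t=1/(N\psi)\le\psi^2$. Then $\xi_t-\xi_0$ is of order $\psi$. Subtracting the estimates for $D$ at the two points gives $\xi_t^2-\xi_0^2\prec\psi^2+\psi^{3/2}|\xi_0|^{1/2}$. Hence $\psi|\xi_0|\prec\psi^2+\psi^{3/2}|\xi_0|^{1/2}$, that is, $\xi_0\prec\psi$. It follows that $E_0-E_*\prec\psi^2$.

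Next take $t=t_0$. Proposition \ref{prop:loop} gives $\xi_{t_0}^2\prec t_0+\psi^2$. By \eqref{eq:incr} and $N\psi^3\ge1$,
\[
t_0/\psi\le t_0N\psi^2\prec\sqrt{t_0}+\psi .
\]
So $t_0\prec\psi^2$, and $\lambda_\sigma=E_0-t_0=E_*+O_\prec(\psi^2)$.
\end{proof}

It remains to treat small $g$. We use two known facts about a uniformly random simple $d$-regular graph $\Gamma_0$, with $d\ge3$ fixed. For every $\eps>0$, a.a.s.:
\begin{itemize}
\item $|\lambda_\sigma(\Gamma_0)-2\sqrt q|\le N^{-2/3+\eps}$ for both signs \cite[Theorem 1.1]{HMY24};
\item every unit eigenvector has all its entries of modulus at most $N^{-1/2+\eps}$ \cite{HY24}.
\end{itemize}

\begin{prop}\label{prop:couple}
If $g\ge3$ and $q^g\le N^{1/3-\delta}$ for a fixed $\delta>0$, then $\Gamma$ and $\Gamma_0$ can be coupled so that a.a.s. $|\lambda_\sigma(\Gamma)-\lambda_\sigma(\Gamma_0)|\le N^{-2/3}$ for both signs.
\end{prop}

\begin{proof}
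We remove cycles by switchings, in the spirit of \cite{MWW04}. Call a cycle \emph{short} if its length is less than $g$. By Lemma \ref{lem:cycles}(a) for girth $3$, a.a.s. $\Gamma_0$ has $k\le N^{1/3-\delta/2}$ short cycles. A.a.s. they are also at mutual distance at least $g$. Indeed, by the standard first moment bound in the configuration model, a connected subgraph with at most $3g$ edges and more edges than vertices occurs with probability $O(g^3q^{3g}/N)$. Condition on this separation and on the lengths $\ell_1\le\dots\le\ell_k$ of the short cycles.

A \emph{forward configuration} consists of such a $\Gamma_0$, an ordering of its short cycles that matches these lengths, an oriented edge $h_i$ on the $i$-th cycle, and arbitrary oriented edges $\tilde h_1,\dots,\tilde h_k$. A \emph{backward configuration} consists of a graph $\Gamma\in\G$ and non-backtracking walks $\gamma_i$ in it of lengths $\ell_i+1$. On each side, all graphs carry the same number of configurations. Switching each $h_i$ with $\tilde h_i$ opens the $i$-th cycle into a walk $\gamma_i$. This defines a partial bijection between the two sides, and we claim that it covers a proportion $1-o(1)$ of each.

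On the forward side, with probability $1-O(k^2g\rho)$, the $\tilde h_i$ are at distance at least $g$ from each other and from the short cycles. A cycle through a new edge then passes through an endpoint of some $\tilde h_i$, and needs at least $g-1$ old edges to reach another switched vertex. So the switched graph lies in $\G$.

On the backward side, Lemma \ref{lem:cycles}(a) shows that, with probability $1-o(1)$, the $\gamma_i$ are at mutual distance at least $g$ and meet no cycle of length at most $2g$. Here we use $k^2q^g+kq^{2g}\le N^{1-\delta}$. A non-backtracking walk that leaves $\bigcup_i\gamma_i$ then needs at least $g$ steps to return. So the reverse switchings create exactly the $k$ intended short cycles, at mutual distance at least $g$. This proves the claim.

Couple the uniform measures on the two sides so that they correspond a.a.s. Let $T$ be the set of the $4k$ switched vertices. For every vector $v$,
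\[
|v^\top(A_\Gamma-A_{\Gamma_0})v|\le2\sum_{t\in T}v_t^2 .
\]
If $v\perp\one$ is a unit eigenvector for $\lambda_\sigma(\Gamma_0)$, the right side is a.a.s. at most $8kN^{-1+\delta/4}$, by delocalization. Now let $v$ be such a vector for $\Gamma$, chosen as a function of $\Gamma$. Each vertex of a uniform $\gamma_i$ is uniform given $\Gamma$, so the right side has expectation at most $8k/N$. In both cases it is a.a.s. at most $N^{-2/3}$, and the variational principle finishes the proof.
\end{proof}

We can now deduce Theorem \ref{thm:main}, assuming without loss of generality that $\eps<1/4$. If $q^g\le N^{1/3-\eps/4}$, then $\kappa=O(N^{-5/6})$, and the theorem follows from Proposition \ref{prop:couple} and the bound for $\Gamma_0$. Otherwise, Theorem \ref{thm:edge} with $\alpha=\eps$ shows that w.o.p.
\[
|\lambda_\sigma-2\sqrt q+s_*|\le N^{\eps/2}\psi^2\le N^{-2/3+\eps}+CN^{-\eps/2}\kappa .
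\]
Substituting the value of $s_*$ proves Theorem \ref{thm:main}. In the range of Corollary \ref{cor:main} we have $\kappa\ge cN^{-2/3+\eps/2}$, so the corollary follows from the theorem with $\eps/3$ in place of $\eps$. \qed

\section{The two ends of the range}\label{sec:ends}

Our estimates do not decide the Ramanujan property when $q^g=N^{2/3+o(1)}$. When $q^g$ is of order $N^{2/3}$, the displacement $\kappa$ matches the Tracy--Widom scale. One would expect a shifted Tracy--Widom law there, but we prove nothing about limiting distributions.

At the other end, the assumption $q^g\le N^{1-\eps}$ ensures that most pairs of edges are far, and it makes the iteration in Lemma \ref{lem:cluster} stop after boundedly many steps. For odd $g$ near this limit, Corollary \ref{cor:main} gives $\lambda(\Gamma)\le2\sqrt{d-1}-N^{-1/2-\eps}$ a.a.s. The method gives no information once $q^g$ is comparable to $N$.

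\end{document}
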